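# Beyond ADMM Parameter Tuning: Polylogarithmic Splitting for Linear Quadratic Problems without Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of the Alternating Direction Method of Multipliers (ADMM) on linear quadratic problems (LQPs) depends strongly on its penalty and relaxation parameters. Even the best constant parameters can require about $\sqrt\kappa$ iterations, where $\kappa$ is the condition number. This paper asks how few solves of the two ADMM sub-problems are really needed. We answer in terms of a *gluing constant* $\Gamma$, which requires neither commutativity nor elliptic regularity. The worst-case number of solves for accuracy $\varepsilon$ is
$$\left(2+\frac{\log\kappa}{\log 2\Gamma}\right)^{\Theta(\log 2\Gamma)}\log\frac1\varepsilon .$$
A nested penalty scheme attains this bound. The lower bound holds for large $\Gamma$ and $\kappa$, and covers every method that combines such solves linearly. Parameter tuning cannot replace the nesting: for bounded $\Gamma$, ADMM and over-relaxed ADMM can need $\kappa^{\Omega(1)}$ iterations under every parameter schedule. We prove mesh-independent bounds on $\Gamma$ for image registration, image inpainting, and elliptic problems with rough coefficients on arbitrary simply connected planar grid domains.

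## 1 Introduction

Many imaging problems add a data term to a regularizer, and each term alone is easy to handle. ADMM exploits this by solving one sub-problem for each term. The cost of the method is essentially the number of these solves.

Song et al. (2024) studied how to reduce this number for the LQP
$$\min_u\ \frac\mu2\|Au-f\|^2+\frac12\|Lu\|^2. \tag{1}$$
They select a penalty $\theta$ and a relaxation $\alpha$ by minimizing the spectral radius of the iteration matrix. For deblurring and MRI reconstruction, $A^TA$ and $L^TL$ commute, and they obtain closed forms. For image registration the matrices do not commute, and they search for $\theta$ numerically.

The question behind this work is how fast (1) can be solved with the two sub-problem solvers. In the commuting positive definite case, the classical theory of alternating direction implicit (ADI) methods gives a count logarithmic in the spectral range. For arbitrary matrices, about $\sqrt\kappa$ solves can be necessary. Problems with masks, irregular boundaries or discontinuous coefficients lie between these extremes.

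We identify a quantity that governs this whole range. Our contributions are as follows.

- We define the gluing constant $\Gamma\in[1,\kappa]$. It equals $1$ in the commuting case and is stable under spectral equivalence of each term.
- We show that parameter selection has a polynomial barrier even for bounded $\Gamma$. The barrier persists when $\theta>0$ and $\alpha\in[1,2]$ change at every iteration (Theorem 1).
- We give a nested scheme that needs only polylogarithmically many solves of the same sub-problems when $\Gamma$ is bounded (Theorem 2). The exponent is $O(\log2\Gamma)$, and this order is optimal (Theorem 3).
- We bound $\Gamma$ for registration, inpainting and elliptic problems, independently of the mesh and of $\mu$ (Theorems 4–6).

## 2 Related Works

Ghadimi et al. (2015), França and Bento (2016), and Giselsson and Boyd (2017) optimized constant parameters and obtained rates of square-root type. Briceño-Arias and Roldán (2026) improved such rates by moving quadratic terms between the two functions. Zhang and White (2018) accelerated ADMM by GMRES, with a worst case that remains of order $\sqrt\kappa$. Arjevani and Shamir (2015) and Woodworth and Srebro (2016) proved square-root lower bounds for methods with local or proximal solves. Xu, Figueiredo and Goldstein (2017), Lin, Goulart and Furieri (2026), and Zhang, Gao and Udell (2026) adapt or learn the parameters.

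Variable penalties go back to Peaceman and Rachford (1955) and Douglas and Rachford (1956). Their logarithmic theory rests on commutativity (Wachspress 1966), which Birkhoff and Varga (1959) showed to be very restrictive. Pearcy (1962) proved convergence without it. Widlund (1966) obtained rapid convergence for smooth variable coefficients on rectangles. Gunn (1964) used a separate commuting problem as a preconditioner.

Several of our tools are borrowed. The gluing condition is a quadratic form of $K$-closedness from interpolation theory (Pisier 1992). Our merging step is an auxiliary space preconditioner (Xu 1996), stabilized by Chebyshev iteration as in Axelsson and Vassilevski (1989) and Spielman and Teng (2014). Those recursions remove one level at a time and rely on shrinking dimension. Here the dimension never shrinks, so we bisect the range of penalties instead. The lower bounds use Herman's (1983) idea of complexifying a matrix product, together with the two-constants theorem and the Bernstein–Walsh argument (Ransford 1995).

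To our knowledge, earlier work gives no polylogarithmic bound on the number of sub-problem solves under a hypothesis stable under spectral equivalence, and no lower bound of the form in Theorem 3. Multigrid and Laplacian solvers already treat many sparse instances in nearly linear time, but they need the matrix entries or a grid hierarchy. We use the two terms only through solves and products.

## 3 Methodology

We first define the gluing constant. We then show the limits of parameter tuning, present the nested scheme, and establish its optimality.

### 3.1 Notations and the Gluing Constant

Put
$$G=\mu A^TA,\qquad H=L^TL,\qquad S=G+H,\qquad y=\mu A^Tf .$$
The data are real, and complex problems are treated by separating real and imaginary parts. We assume $0\prec\lambda_-I\preceq S\preceq\lambda_+I$, and set $\kappa=\lambda_+/\lambda_-$ and $u^*=S^{-1}y$. We write $\|x\|_M^2=x^TMx$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

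A *solve* is an application of $(G+\theta I)^{-1}$ or $(H+\theta I)^{-1}$ with $\theta>0$. A *call* is a solve or a product with $G$ or $H$.

For $M\succeq0$, let $Y_\theta(M)=\theta M(M+\theta I)^{-1}$. Then
$$\|x\|^2_{Y_\theta(M)}=\min_z\ \|z\|_M^2+\theta\|z-x\|^2, \tag{2}$$
so $Y_\theta(M)$ increases with both $M$ and $\theta$. Define
$$B_\theta=Y_\theta(G)+Y_\theta(H)=2\theta I-\theta^2(G+\theta I)^{-1}-\theta^2(H+\theta I)^{-1}.$$
Applying $B_\theta$ costs two solves. For $a\le b$,
$$B_a\preceq B_b\preceq \tfrac ba B_a,\qquad B_b\preceq S,\qquad B_b\preceq 2bI. \tag{3}$$

**Definition.** The *gluing constant* of (1) is the least $\Gamma$ such that
$$Y_\theta(G+H)\preceq\Gamma\,\big(Y_\theta(G)+Y_\theta(H)\big)\qquad\text{for all }\theta>0. \tag{4}$$

By (2), this condition has a direct meaning. If $x$ is close to a vector with small data energy, and also to a vector with small regularization energy, then it is close to a single vector for which both are small.

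**Lemma 1.** *We have $1\le\Gamma\le\kappa$, and $\Gamma=1$ if $GH=HG$. If $\beta_1G\preceq G'\preceq\beta_2G$ and $\beta_1H\preceq H'\preceq\beta_2H$ with $\beta_1>0$, then $(G',H')$ has gluing constant at most $(\beta_2/\beta_1)\Gamma$.*

*Proof.* Letting $\theta\to\infty$ gives $\Gamma\ge1$. The bounds $Y_\theta(S)\preceq\frac{\theta}{\theta+\lambda_-}S$ and $B_\theta\succeq\frac{\theta}{\theta+\lambda_+}S$ give $\Gamma\le\kappa$. In the commuting case, (4) with $\Gamma=1$ is the subadditivity of $s\mapsto\theta s/(s+\theta)$.

A common rescaling of both matrices preserves the gluing constant, so we may take $\beta_1=1$. Then
$$Y_\theta(G'+H')\preceq\beta_2Y_\theta(S)\preceq\beta_2\Gamma B_\theta\preceq\beta_2\Gamma\big(Y_\theta(G')+Y_\theta(H')\big).\qquad\square$$

### 3.2 ADMM and Over-Relaxed ADMM

Algorithm 1 is over-relaxed ADMM with variable parameters and an unscaled multiplier $p$. Plain ADMM has $\alpha_k=1$.

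> **Algorithm 1: ADMM with a parameter schedule**
>
> **Initialize:** $u^0$ and $p^0=y-Gu^0$.
>
> **Repeat** for $k=1,2,\dots$:
>
> 1. $w^{k}=(H+\theta_kI)^{-1}(\theta_ku^{k-1}+p^{k-1})$
> 2. $\hat w^{k}=\alpha_kw^{k}+(1-\alpha_k)u^{k-1}$
> 3. $u^{k}=(G+\theta_kI)^{-1}(y+\theta_k\hat w^{k}-p^{k-1})$
> 4. $p^{k}=p^{k-1}+\theta_k(u^{k}-\hat w^{k})$

Steps 3 and 4 imply $p^k=y-Gu^k$. Substituting this relation gives
$$u^{k}-u^*=(I+\alpha_kQ(\theta_k))(u^{k-1}-u^*),\qquad Q(\theta)=-\theta(G+\theta I)^{-1}(H+\theta I)^{-1}S. \tag{5}$$
This is the matrix $Q$ of Song et al. (2024).

**Theorem 1.** *There are absolute constants $\Gamma_0$ and $c>0$ with the following property. For every sufficiently large $\kappa$, there is an LQP with condition number at most $\kappa$ and gluing constant at most $\Gamma_0$ on which every schedule is slow. Namely, if $N$ iterations of Algorithm 1 with given $\theta_k>0$ and $\alpha_k\in[1,2]$ halve $\|u-u^*\|_S$ from every $u^0$, then*
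$$N\ge c\,\kappa^{1/20}.$$

*Proof.* See Appendix 1. $\square$

The schedule may be chosen with full knowledge of $A$ and $L$.

### 3.3 Nested Penalties

For two penalties $a<b$, put $M_{ab}=B_b+aI$. When $b/a$ is small, this matrix is well conditioned. When $a=\lambda_-$ and $b\ge\lambda_+$, it is equivalent to $S$. We pass from the first case to the second by repeatedly squaring the ratio $b/a$.

The recursion maintains two linear procedures. The first, $P_{ab}$, approximates $M_{ab}^{-1}$. The second, $\Pi_{ab}$, performs the gluing: it maps $x$ to an approximate minimizer of
$$\Phi_{ab}(z;x)=\|z\|_{B_b}^2+a\|z-x\|^2=\|x\|^2_{Y_a(B_b)}+\|z-aM_{ab}^{-1}x\|^2_{M_{ab}}. \tag{6}$$
Neither is formed as a matrix.

From now on, $\Gamma$ may be any upper bound on the gluing constant. Put
$$\nu=\lceil\sqrt{6\Gamma}\,\log(12\Gamma)\rceil,\qquad J=2+\frac{\log\kappa}{\log2\Gamma}.$$
Let $r$ be the Chebyshev polynomial of degree $\nu$ for the interval $[1/6,4\Gamma]$, normalized by $r(0)=1$. On that interval,
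$$|r|\le2e^{-\nu/\sqrt{6\Gamma}}\le\frac1{6\Gamma}.$$
Put $q(s)=(1-r(s))/s$, and let $d\ge0$ be the least integer with $(2\Gamma)^{2^d}\ge\kappa$.

> **Algorithm 2: Nested penalty scheme**
>
> **Procedures** for $b/a=(2\Gamma)^{2^i}$, with $M=M_{ab}$:
>
> 1. If $i=0$, set $\tilde P=I/(2a)$ and $\tilde\Pi=I$.
> 2. If $i\ge1$, set $m=\sqrt{ab}$, $\ \tilde P=P_{mb}+\Pi_{mb}P_{am}\Pi_{mb}^T$ and $\tilde\Pi=\Pi_{mb}\Pi_{am}$.
> 3. Set $P_{ab}=q(\tilde PM)\tilde P$ and $\Pi_{ab}=\tilde\Pi+P_{ab}(aI-M\tilde\Pi)$.
>
> **Initialize:** $u=0$, $a=\lambda_-$ and $b=(2\Gamma)^{2^d}\lambda_-$.
>
> **Repeat:** $u\leftarrow u+\frac23P_{ab}(y-Su)$.

**Theorem 2.** *Each outer iteration of Algorithm 2 multiplies $\|u-u^*\|_S$ by at most $3/4$ and uses at most $(4\nu+2)^{d+1}$ solves. Consequently, for $0<\varepsilon\le1/2$, the algorithm achieves $\|u-u^*\|_S\le\varepsilon\|u^*\|_S$ and $\|y-Su\|\le\varepsilon\|y\|$ within*
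$$J^{\,C\log2\Gamma}\,\log(1/\varepsilon)$$
*calls.*

*Proof.* We prove two statements by induction on $i$:

- **(I)** $P_{ab}$ is symmetric, and the eigenvalues of $P_{ab}M_{ab}$ lie within $1/(6\Gamma)$ of $1$.
- **(II)** $\|\Pi_{ab}x-aM_{ab}^{-1}x\|_{M_{ab}}\le\|x\|_{B_a}$ for all $x$.

*Consequences of (II).* By (3) and (4), $Y_a(B_b)\preceq Y_a(S)\preceq\Gamma B_a$. Hence (6) and (II) give
$$\Phi_{ab}(\Pi_{ab}x;x)\le2\Gamma\|x\|_{B_a}^2. \tag{7}$$
The constant in (7) does not depend on $b/a$, which is what stops losses from accumulating. Taking $z=x$ in (6) gives $\|x-aM_{ab}^{-1}x\|_{M_{ab}}\le\|x\|_{B_b}$. Together with (II), this yields
$$\|x-\Pi_{ab}x\|_{M_{ab}}\le2\|x\|_{B_b}. \tag{8}$$

*Reduction.* It suffices to show that Steps 1 and 2 produce a symmetric $\tilde P$ and a map $\tilde\Pi$ with
$$\operatorname{spec}(\tilde PM)\subset[1/6,4\Gamma],\qquad\Phi_{ab}(\tilde\Pi x;x)\le4\Gamma^2\|x\|^2_{B_a}. \tag{9}$$
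Indeed, $P_{ab}$ is then symmetric and $I-P_{ab}M=r(\tilde PM)$, which gives (I). Moreover,
$$\Pi_{ab}x-aM^{-1}x=(I-P_{ab}M)(\tilde\Pi x-aM^{-1}x).$$
The first factor is self-adjoint in the $M$-inner product and has norm at most $1/(6\Gamma)$. By (6) and (9), the second has $M$-norm at most $2\Gamma\|x\|_{B_a}$. This gives (II).

*Base case.* If $b=2\Gamma a$, then (3) gives $aI\preceq M\preceq(4\Gamma+1)aI$ and $\Phi_{ab}(x;x)\le2\Gamma\|x\|^2_{B_a}$. So (9) holds.

*Induction step.* Write $\Pi=\Pi_{mb}$ and note that $2a\le m$. The matrix $P_0=M_{mb}^{-1}+\Pi M_{am}^{-1}\Pi^T$ satisfies the least-squares identity
$$x^TP_0^{-1}x=\min_{v+\Pi z=x}\ \|v\|^2_{M_{mb}}+\|z\|^2_{M_{am}}.$$
Choosing $z=x$ and using (8) shows that $P_0^{-1}\preceq5M$.

For the reverse bound, (7) gives
$$\|\Pi z\|_M^2\le\|\Pi z\|_{B_b}^2+2a\|\Pi z-z\|^2+2a\|z\|^2\le2\Gamma\|z\|_{M_{am}}^2 .$$
Since $M\preceq M_{mb}$, the Cauchy–Schwarz inequality yields $M\preceq(1+2\Gamma)P_0^{-1}$. Thus $\operatorname{spec}(P_0M)\subset[1/5,3\Gamma]$. By (I) for the two halves, $\frac56P_0\preceq\tilde P\preceq\frac76P_0$. This proves the first part of (9).

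For the second part, put $z=\Pi_{am}x$ and apply (7) twice:
$$\Phi_{ab}(\Pi z;x)\le\Phi_{mb}(\Pi z;z)+2a\|z-x\|^2\le2\Gamma\,\Phi_{am}(z;x)\le4\Gamma^2\|x\|^2_{B_a}.$$

*Convergence.* At the top level, $b\ge\lambda_+$, so $S/2\preceq M_{ab}\preceq2S$. By (I), $\operatorname{spec}(P_{ab}S)\subset[5/12,7/3]$. Hence $I-\frac23P_{ab}S$ has $S$-norm at most $3/4$.

*Cost.* Let $T_i$ be the largest number of solves used to apply $P_{ab}$, $\Pi_{ab}$ or $\Pi_{ab}^T=\tilde\Pi^T(I-MP_{ab})+aP_{ab}$. Each of these uses $\tilde P$ and $M$ at most $\nu$ times, and $\tilde\Pi$ or its transpose at most once. Therefore
$$T_0\le2\nu,\qquad T_i\le(4\nu+2)T_{i-1}+2\nu,$$
and $T_d+1\le(4\nu+2)^{d+1}$.

Finally, $C\log(\kappa/\varepsilon)$ outer iterations suffice for both error bounds. The stated total follows from $4\nu+2\le(2\Gamma)^C$, $d+1\le3\log_2J$ and $\log\kappa\le J\log2\Gamma$. $\square$

For fixed $\Gamma$, an outer iteration costs $O_\Gamma((\log2\kappa)^{\log_2(4\nu+2)})$ solves. The exponent is $(\frac12+o(1))\log_2\Gamma$ as $\Gamma\to\infty$.

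### 3.4 Optimality

A *splitting method* keeps a list of vectors that initially contains $y$. Each call is applied to a linear combination of the list, and its result is appended. The output is again a linear combination. All penalties and coefficients may depend arbitrarily on the instance.

Started from zero, ADMM with any adaptive rule for $\theta$ and $\alpha$ is such a method. So are its GMRES and Anderson accelerations, conjugate gradients, and Algorithm 2.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\Gamma\ge C$, $\kappa\ge\Gamma^C$ and $0<\varepsilon\le1/4$. Then there is an LQP with gluing constant at most $\Gamma$ and condition number at most $\kappa$ on which every splitting method needs at least*
$$J^{\,c\log2\Gamma}\,\log(1/\varepsilon)$$
*calls to achieve $\|y-Su\|\le\varepsilon\|y\|$.*

*Proof.* See Appendix 2. $\square$

In particular, no bound of the form $F(\Gamma)(\log\kappa)^{p}\log(1/\varepsilon)$ holds with a fixed exponent $p$. The growth of the exponent in Theorem 2 is a property of the problem class.

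## 4 Applications

The deblurring and MRI problems of Song et al. (2024) commute, so they have $\Gamma=1$. By Lemma 1, arbitrary weights in $[1,\beta]$ on the squared residuals of either term give $\Gamma\le\beta$. We now treat three further families. The mesh size is $h$, and $\nabla=(\nabla_1,\nabla_2)$ denotes forward difference quotients.

### 4.1 Diffeomorphic Image Registration

Each warping step of the registration method in Song et al. (2024) computes a velocity field from
$$\min_u\ \frac\mu2\sum_i\big(g_i^Tu_i+(\mathcal I_t)_i\big)^2+\frac12\|\nabla u\|^2 .$$
Here $u_i\in\mathbb R^2$, the vector $g_i$ is the gradient of the image $\mathcal I$ at pixel $i$, and $\mathcal I_t$ is its temporal derivative. We use a periodic grid on the unit torus.

**Theorem 4.** *Let $\mathcal I$ be a $C^3$ function whose critical points are nondegenerate. Then $\Gamma\le C_{\mathcal I}$ for all $\mu\ge1$ and all sufficiently small $h$. Algorithm 2 therefore needs a number of calls polylogarithmic in $\mu+1/h$ per digit of accuracy.*

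### 4.2 Image Inpainting

On the same grid, let $A$ select the known pixels and let $H=\nabla^T\nabla$. Call the set of known pixels *$\tau$-thick* if it occupies at least a fraction $\tau$ of the grid, and of every square centered at a known pixel. No other condition is placed on the holes.

**Theorem 5.** *If the known set is $\tau$-thick, then $\Gamma\le C/\tau$ for all $\mu>0$ and all $h$.*

### 4.3 Elliptic Problems on Irregular Domains

Let the unknowns occupy a finite set $\mathcal V\subset h\mathbb Z^2$ with connected complement, and extend them by zero. Put
$$G=\nabla_1^T\operatorname{diag}(a_1)\nabla_1,\qquad H=\nabla_2^T\operatorname{diag}(a_2)\nabla_2 .$$
The solves are the tridiagonal line solves of ADI.

**Theorem 6.** *If all entries of $a_1,a_2$ lie in $[1,\beta]$, then $\Gamma\le C\beta$, with $C$ independent of $\mathcal V$.*

Here $\kappa\le C\beta|\mathcal V|^2$. For bounded contrast, polylogarithmically many rounds of line solves thus suffice, even with slits, re-entrant corners, fractal boundaries and discontinuous coefficients.

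*Proof of Theorems 4–6.* See Appendix 3. $\square$

## 5 Conclusion

The gluing constant and the condition number determine the worst-case complexity of splitting an LQP, up to a constant factor in the exponent. For bounded $\Gamma$, nested penalties give a polylogarithmic count, whereas every schedule for ADMM or over-relaxed ADMM can need a polynomial one.

These results are asymptotic. Our constants are large and we report no experiments, so we make no claim about speed at practical sizes. The sharp constant in the exponent and an extension to non-quadratic terms remain open.

## Appendix 1

We prove Theorem 1. Fix a sufficiently large absolute constant $R$ that is a power of $2$, and let $j$ be a large integer.

**The instance.** Let $\lambda\in[1,R^{4j}]$ and $\Lambda\in[R^{6j},R^{10j}]$ be powers of $2$, and put $\delta=\lambda/\Lambda\le R^{-2j}$. For $t\in[-R,R]$, set
$$G=\begin{pmatrix}\lambda&0\\0&\Lambda\end{pmatrix},\qquad H=WGW,\qquad W=\begin{pmatrix}\sqrt{1-4t^2\delta}&2t\sqrt\delta\\2t\sqrt\delta&-\sqrt{1-4t^2\delta}\end{pmatrix}.$$
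The instance is the direct sum of these blocks over all $(\lambda,\Lambda)$ and all $t$ in a fine finite net. Its condition number is at most $R^{10j}$.

Since $W^2=I$ and $\|G^{1/2}WG^{-1/2}\|\le CR$, we have $G/(CR)^2\preceq H\preceq(CR)^2G$. Lemma 1, applied to the commuting pair $(G,G)$, bounds the gluing constant by an absolute $\Gamma_0$.

**One iteration.** From (5), $I+2Q=U^2$ with $U=(G+\theta I)^{-1}W(\theta I-G)$. Put $a=\lambda/(\theta+\lambda)$ and $b=\theta/(\theta+\Lambda)$, so that $ab\le\delta$. Uniformly in $\theta$ and in complex $|t|\le2R$,
$$G^{1/2}UG^{-1/2}=\begin{pmatrix}1-2a&-2ta\\2tb&1-2b\end{pmatrix}+O_R(\delta).$$
Let $\sigma(x)=2x/(1+x)^2$. Squaring gives
$$T_k(t):=G^{1/2}(I+\alpha_kQ(\theta_k))G^{-1/2}=\begin{pmatrix}1-s_k&-ts_k\\ts_k'&1-s_k'\end{pmatrix}+E_k(t),$$
where $s_k=\alpha_k\sigma(\theta_k/\lambda)$ and $s_k'=\alpha_k\sigma(\theta_k/\Lambda)$ lie in $(0,1]$. The entries of $E_k$ are analytic in $t$ and bounded by $\eta=O_R(R^{-2j})$.

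Suppose a schedule halves the $S$-norm of every error. Repeat it $O(\log R)$ times, and let $N$ be the total length. Then $\|T_N\cdots T_1\|\le1/200$ in every block. We assume $N+1<R^{j/2}$ and derive a contradiction. Under this assumption, $N\eta\to0$ as $j\to\infty$.

With $D=\operatorname{diag}(1,\mathrm i)$ and $\mathbf 1=(1,1)^T$, define
$$F(t)=\tfrac12\mathbf 1^TD^{-1}T_N(t)\cdots T_1(t)D\mathbf 1 .$$
For $|t|\le2R$, we have $|F|\le(CR)^N$. By Cauchy's estimate, a net chosen in terms of $R$ and $j$ alone ensures that $|F|\le1/100$ on all of $[-R,R]$.

Let $n_\tau(\lambda,\Lambda)$ be the largest number of disjoint intervals of indices on each of which both $\sum s_k\ge\tau$ and $\sum s_k'\ge\tau$.

**Lower bound at $t=2\mathrm i$.** After conjugation by $D$, the main part of $T_k$ acts by
$$v_1\mapsto v_1+s_k(2v_2-v_1),\qquad v_2\mapsto v_2+s_k'(2v_1-v_2).$$
Start from $v=\mathbf 1$. Then $v_1/v_2$ stays in $[1/2,2]$, and both coordinates are nondecreasing.

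Consider an interval counted by $n_{1/8}$, and suppose by symmetry that $v_1\le v_2=\bar v$ at its start. Either $v_1$ reaches $3\bar v/2$ during the interval, or $2v_2-v_1\ge\bar v/2$ throughout. In both cases $v_1$ gains at least $\bar v/16$. So $v_1+v_2$ grows by a factor of at least $33/32$.

The main parts are nonnegative matrices. By induction, the terms $E_k$ therefore change each coordinate after $k$ steps by a relative amount of at most $(1+3\eta)^k-1$. Hence
$$|F(2\mathrm i)|\ge\tfrac12(33/32)^{n_{1/8}}. \tag{10}$$

**Upper bound on $|t|=R$.** Consider an interval with $\sum s_k<R^{-2}$. The main part of $T_k$ expands the norm $\max(R|v_1|,|v_2|)$ by at most $1+R^2s_k$. So every product of main parts over a subinterval has $\infty$-norm at most $eR$. Expanding in the $E_k$ bounds the true product by $eR(1+2eR\eta)^N\le2eR$. The case $\sum s'_k<R^{-2}$ is symmetric.

Cut the indices greedily, ending an interval as soon as both sums reach $R^{-2}$. There are at most $n_{R^{-2}}+1$ pieces. Each consists of an interval of the above kind and at most one further step. Thus
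$$|F(t)|\le(CR^2)^{n_{R^{-2}}+1}\qquad(|t|=R). \tag{11}$$

In the upper half-disc of radius $R$, the arc has harmonic measure at most $C/R$ as seen from $2\mathrm i$. Since $\log|F|$ is subharmonic, (10), (11) and the bound on $[-R,R]$ give
$$n_{R^{-2}}(\lambda,\Lambda)+1\ge\frac{cR}{\log R}\,\big(n_{1/8}(\lambda,\Lambda)+1\big). \tag{12}$$

**Moving to a nearby block.** Suppose $\sum\alpha_k\sigma(\theta_k/\lambda)\ge R^{-2}$ on an interval. We claim that some power of two $\lambda'\in[\lambda R^{-2},\lambda R^2]$ satisfies $\sum\alpha_k\sigma(\theta_k/\lambda')\ge1/8$ there.

If some $\theta_k$ lies in this range, choose $\lambda'$ within a factor $2$ of it and use $\alpha_k\ge1$. Otherwise, at least half of the sum comes from one side of the range. Taking $\lambda'$ to be the endpoint on that side multiplies those terms by at least $R^2/4$. This proves the claim.

The same argument applies to $\Lambda$, and there are $O(\log^2R)$ candidate pairs. By (12) and the pigeonhole principle, one of them satisfies
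$$n_{1/8}(\lambda',\Lambda')+1\ge\frac{cR}{\log^3R}\big(n_{1/8}(\lambda,\Lambda)+1\big)\ge R^{1/2}\big(n_{1/8}(\lambda,\Lambda)+1\big).$$
Starting from $(R^{2j},R^{8j})$, we can make $j$ such moves without leaving the instance. This gives $N+1\ge R^{j/2}$, a contradiction.

Choosing $j$ with $R^{10j}\le\kappa<R^{10(j+1)}$ proves the theorem. $\square$

## Appendix 2

We prove Theorem 3. We build a family $S(t)$, $t\in[0,1]$, with gluing constant at most $\gamma^9$ that becomes singular at a complex point $t_*=O(\gamma^{-k})$. Here $k\ge1$ is an integer, and $\gamma$ exceeds a large absolute constant. All constants below are independent of $k$.

Put
$$\varphi_i(t)=\frac{\gamma^it}{1+(\gamma^i-1)t},\qquad m_i=1+(\gamma-1)\varphi_{i-1}.$$
Then $\varphi_0=t$ and $m_i\varphi_i=\gamma\varphi_{i-1}$. On $[0,1]$, we have $\varphi_i\in[0,1]$ and $m_i\in[1,\gamma]$.

Let $\mathcal D$ be the disc $|1+\gamma^kt|\le1/2$. On $\mathcal D$, we have $|\varphi_i|\le1$ and $m_i=1+O(1/\gamma)$ for $i<k$, while $m_k=1+\gamma^kt+O(1/\gamma)$.

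**Step 1: a tree of equations.** Each node $v$ of a binary tree carries a variable $x_v$, a label $(i,j)$, a weight $w_v$ and a linear form $\xi_v$. The root has label $(k,1)$, weight $1$ and form $0$. A node with $i=0$ or $j=0$ is a leaf. Every other node has two children:

| child | label | weight | form |
|---|---|---|---|
| left, $v^-$ | $(i,j-1)$ | $w_v/\gamma$ | $\xi_v$ |
| right, $v^+$ | $(i-1,j+3)$ | $\gamma w_v$ | $\gamma\xi_v-(\gamma-1)x_v$ |

A path has at most $k$ right steps and $3k+1$ left steps. So there are $n\le2^{4k+2}$ nodes, and $\gamma^{-3k-1}\le w_v\le\gamma^k$.

Order the nodes so that each comes after its left subtree and before its right subtree. Then $\xi_v$ involves only earlier variables. Hence
$$e_v=w_v(x_v-\varphi_i\xi_v)$$
is an invertible triangular change of variables. Nodes with $i=k$ have $\xi_v=0$, so $\varphi_k$ is never used.

The rows of $A$ and $L$ are the following forms $a_v$ and $l_v$:
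$$\begin{aligned}
&\text{internal node:}&a_v&=\gamma^{-2}w_v(x_v-x_{v^-})=\gamma^{-2}e_v-\gamma^{-1}e_{v^-},\\
&&l_v&=w_v(x_v-x_{v^+})=m_ie_v-\gamma^{-1}e_{v^+},\\
&\text{leaf with }i=0:&a_v&=w_v(x_v-t\xi_v)=e_v,\\
&\text{leaf with }j=0:&a_v&=w_vx_v=e_v+\varphi_iw_v\xi_v .
\end{aligned}$$
Informally, $x_v$ approximates $\varphi_i\xi_v$. The left child supplies a rough value, and the right child checks it. In the variables $x$, the matrix $A$ is affine in $t$ and $L$ is constant.

We claim that, for $t\in[0,1]\cup\mathcal D$,
$$\text{the map } e\mapsto(\varphi_iw_v\xi_v)_{v:\,j=0}\ \text{ has norm at most }C\gamma^{-2}. \tag{13}$$
Indeed,
$$\xi_{v^+}=(\gamma-(\gamma-1)\varphi_i)\xi_v-(\gamma-1)e_v/w_v .$$
So $e_u$ occurs in $\xi_v$ only if $v$ lies in the right subtree of $u$. Suppose the path from $u$ to $v$ has $\rho\ge1$ right steps and $\ell$ left steps. The corresponding matrix entry is at most $(2\gamma)^\rho\gamma^{\rho-\ell}$ in modulus.

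Since $v$ has $j=0$ and $u$ has $j\ge1$, we have $\ell\ge3\rho+1$. Put $s=\rho+\ell-1\ge4\rho$. The entry is then at most $\gamma^{-1}(2\gamma^{-1/4})^s$. For each $s\ge4$, a row has at most one such entry and a column has at most $2^{s+1}$. All absolute row and column sums are therefore $O(\gamma^{-2})$, which proves (13).

**Step 2: a nearby singularity.** Write $\sum a_v^2+\sum l_v^2=e^T\mathcal M(t)e$. The root is the only internal node with $i=k$. By the formulas above and (13), on $\mathcal D$ we have, in operator norm and with the root listed first,
$$\mathcal M(t)=\operatorname{diag}\big((1+\gamma^kt)^2,1,\dots,1\big)+O(1/\gamma).$$
On $\partial\mathcal D$, the inverse of this diagonal matrix has norm $4$. The linear homotopy to $\mathcal M$ is thus invertible there. By the argument principle, $\det\mathcal M$ has a zero $t_*\in\mathcal D$. In particular, $|t_*|\le2\gamma^{-k}$ and $t_*\notin[0,1]$.

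**Step 3: extension from an initial segment.** Let $t\in[0,1]$, and let $\mathcal P$ be an initial segment of the order. Let $V^2$ be the sum of squares of the rows whose last variable lies in $\mathcal P$.

Let $\mathcal C$ consist of the nodes whose whole subtree lies in $\mathcal P$, and put $\mathcal O=\mathcal P\setminus\mathcal C$. On $\mathcal C$, use the rows $l_v$ and the leaf rows. Together with $m_i\ge1$ and (13), they give
$$\|e_{\mathcal C}\|\le V+\gamma^{-1}\|e_{\mathcal C}\|+C\gamma^{-2}\|e_{\mathcal P}\|.$$
Every node of $\mathcal O$ is internal and has its left child in $\mathcal C$. Its row $a_v$ gives
$$\|e_{\mathcal O}\|\le\gamma^2V+\gamma\|e_{\mathcal C}\|.$$
For large $\gamma$, these inequalities imply $\|e_{\mathcal P}\|\le2\gamma^2V$.

Now extend $x_{\mathcal P}$ by setting $e_v=0$ outside $\mathcal P$. Since $\|\mathcal M(t)\|\le4\gamma^2$, this extension satisfies
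$$\sum a_v^2+\sum l_v^2\le16\gamma^6V^2. \tag{14}$$

**Step 4: the gluing constant.** Number the nodes $1,\dots,n$ in order. The unknown $u$ of the LQP is defined by $x_i=\zeta^iu_i$, where $\zeta=\gamma^{4k+4}$. Take $\mu=1$, index each row by its last variable, and pad $L$ with zero rows. Then
$$A=D_1Z_1(t),\qquad L=D_2Z_2,$$
where $D_1,D_2$ are diagonal and $Z_1,Z_2$ are unit lower triangular.

The coefficients of each $\xi_v$ are at most $\gamma^k$ in modulus. Hence $\|Z_1(t)-I\|$ and $\|Z_2-I\|$ are at most $1/10$ for complex $|t|\le2$. The diagonal entries $d_i$ of $D_1$ satisfy
$$1\le d_1<\dots<d_n\le\gamma^k\zeta^n,\qquad|(D_2)_{ii}|\le\gamma d_i .$$
For $t\in[0,1]$, the spectra of $S(t)$ thus lie in a common interval whose endpoints have ratio at most $\zeta^{2n+2}\le\gamma^{2^{11k}}$.

Fix $t\in[0,1]$, $u$ and $\theta$, and let $\mathcal P=\{i:d_i^2\le\theta\}$. By (2),
$$\|u\|^2_{Y_\theta(G)}\ge c\sum_i\min(d_i^2,\theta)(Z_1u)_i^2 ,$$
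and similarly for $H$. Therefore
$$\|u\|_{B_\theta}^2\ge c\gamma^{-2}V^2+c\,\theta\|(Z_1u)_{\mathcal P^c}\|^2 .$$

Let $z$ be the extension from Step 3, written in the coordinates $u$. Both $z-u$ and $Z_1(z-u)$ vanish on $\mathcal P$. Since $d_i^2>\theta$ outside $\mathcal P$,
$$\theta\|z-u\|^2\le C\|Az\|^2+C\theta\|(Z_1u)_{\mathcal P^c}\|^2 .$$
With (14), this gives $\|z\|_S^2+\theta\|z-u\|^2\le C\gamma^8\|u\|^2_{B_\theta}$. The gluing constant is therefore at most $\gamma^9$.

**Step 5: rational approximation.** For complex $|t|\le2$ and $\theta>0$,
$$G(t)+\theta I=Z_1^T\big(D_1^2+\theta Z_1^{-T}Z_1^{-1}\big)Z_1 .$$
The middle factor has positive definite Hermitian part. So $\det(G(t)+\theta I)$ is a polynomial of degree at most $2n$ with no zero in $|t|\le2$.

Let $z_*$ be a complex unit null vector of the symmetric matrix $S(t_*)$. Choose a real unit vector $y_0$ with $|z_*^Ty_0|\ge1/\sqrt2$. Fix any penalties and coefficients for $N$ calls, and let $u(t)$ be the resulting output for the right-hand side $y_0$. Each call raises the degrees of the numerators and of their common denominator by at most $2n$. Hence
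$$F(t)=z_*^T\big(y_0-S(t)u(t)\big)$$
is rational with at most $2nN+2$ poles on the Riemann sphere, all in $|t|>2$. Also, $|F(t_*)|\ge1/\sqrt2$.

Let $\mathfrak g$ be the Green function of the complement of $[0,1]$, and let $\omega$ be harmonic measure at $t_*$. The function $\log|F|-\sum_p\mathfrak g(\cdot,p)$, summed over the poles, is subharmonic off $[0,1]$. The Joukowski map gives $\mathfrak g(t_*,p)\le C|t_*|^{1/2}$ uniformly for $|p|\ge2$. By Jensen's inequality,
$$\int|F|^2\,d\omega\ge\tfrac12\exp\big(-Cn(N+1)\gamma^{-k/2}\big). \tag{15}$$

Consider all quotients with numerator of degree at most $2nN+2$ and denominator $\prod_{i\le2nN}(1-\beta_it)$, where $|\beta_i|\le1/2$. Those whose numerator has a unit coefficient vector form a compact subset of $C[0,1]$ that does not contain zero. Since $\omega$ has full support, one finitely supported probability measure $\omega'$ satisfies $\int|F|^2d\omega'\ge\frac12\int|F|^2d\omega$ for all these quotients.

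Take the direct sum of the problems at the atoms $t$ of $\omega'$, with right-hand sides $\omega'(\{t\})^{1/2}y_0$. This has the form (1) because $A$ is invertible. A splitting method uses the same scalars in every block, however it chooses them. By (15),
$$\frac{\|y-Su\|}{\|y\|}\ge\tfrac12\exp\big(-Cn(N+1)\gamma^{-k/2}\big).$$
For $N=\lfloor\gamma^{k/3}\log(1/\varepsilon)\rfloor$ and large $\gamma$, the right side exceeds $\frac12\sqrt\varepsilon\ge\varepsilon$.

Finally, take $\gamma=\Gamma^{1/9}$ and $k=\lfloor\frac1{11}\log_2(\log\kappa/\log\gamma)\rfloor$. The hypotheses give $k\ge\max(1,c\log J)$, and the theorem follows. $\square$

## Appendix 3

We prove Theorems 4–6. For Theorem 6, Lemma 1 lets us assume $a_1=a_2=1$. Fix $x$ and $\theta$, and put $\ell=\theta^{-1/2}$. We need a vector $z$ for which $\|z\|_S^2+\theta\|z-x\|^2$ is controlled by $\|x\|^2_{B_\theta}$.

If $\ell\le10h$, then $\|H\|\le C\theta$ and $H\preceq CY_\theta(H)$. The choice $z=\theta(G+\theta I)^{-1}x$ then works, because $\|z\|_H^2\le2\|x\|_H^2+C\theta\|z-x\|^2$. We may therefore assume $\ell>10h$.

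**Patching.** Cover the grid by squares $K$ of side between $\ell$ and $2\ell$ whose concentric triples $3K$ have bounded overlap. Choose a partition of unity $\chi_K\ge0$, supported in the interiors of the squares, with $|\nabla\chi_K|\le C/\ell$. On the torus with $\ell>1/6$, use the whole grid as the single patch $K=3K$.

For local fields $z_K$, put $z=\sum\chi_Kz_K$. Since $\sum\nabla\chi_K=0$,
$$\|\nabla z\|^2+\theta\|z-x\|^2\le C\sum_K\sum_{i\in K}\big(|\nabla z_K|^2+\theta|z_K-x|^2\big), \tag{16}$$
where only differences inside $K$ are counted.

Let $v_K$ be the mean of $x$ on $3K$. Averaging along rows and averaging along columns are commuting orthogonal projections whose product is this mean. Apply the one-dimensional Poincaré inequality to each. For any $u,w$, we obtain
$$\theta\sum_{3K}|x-v_K|^2\le C\mathcal E_K,\qquad\mathcal E_K=\sum_{3K}\big(|\nabla_1u|^2+|\nabla_2w|^2+\theta|u-x|^2+\theta|w-x|^2\big). \tag{17}$$
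For Theorem 6, let $u$ and $w$ be the minimizers in (2) for $G$ and $H$. For Theorems 4 and 5, let both be the minimizer for $H$. In every case, $\sum_K\mathcal E_K\le C\|x\|^2_{B_\theta}$.

**A local criterion.** In Theorems 4 and 5, $G$ acts pixelwise by matrices $V_i\succeq0$. Suppose that for every $K$ and every constant vector $v$, some $z_K$ satisfies
$$\sum_{i\in K}\big(z_K^TVz_K+|\nabla z_K|^2+\theta|z_K-v|^2\big)\le\beta\sum_{i\in3K}\big(v^TY_\theta(V)v+\varrho|v|^2\big), \tag{18}$$
where $\beta\ge1$ and $\varrho\ge0$. Then
$$Y_\theta(S)\preceq C\beta(B_\theta+\varrho I). \tag{19}$$

To see this, take $v=v_K$. Since $Y_\theta(V)\preceq\theta I$, inequality (17) bounds the sum of the right sides of (18) by $C\beta(\|x\|_{B_\theta}^2+\varrho\|x\|^2)$. Convexity gives $\|z\|_G^2\le\sum_K\sum_{i\in K}z_K^TVz_K$. The remaining terms are bounded by (16) and (17).

**Proof of Theorem 4.** Here $V=\mu gg^T$, and constants may depend on $\mathcal I$. Nondegeneracy implies that $|g|$ is comparable to the distance to the finite critical set. It also implies that $\mathcal I$ is not constant along any direction. Hence the grid average of $gg^T$ is uniformly positive definite for small $h$.

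We have $Y_1(V)\succeq c\,gg^T$, and $Y_1(H)\succeq cI$ on fields of mean zero. Splitting a field into its mean and the remainder gives $B_1\succeq cI$. By (3),
$$B_\theta\succeq c\min(\theta,1)I .$$
This proves (4) for bounded $\theta$ and shows that $\kappa\le C(\mu+h^{-2})$. It also absorbs the term $\varrho I$ in (19). It remains to check (18) with $\varrho=1$ for small $\ell$.

Let $r=\max_K|g|$. If $\mu r^2\le\theta$, then $V\preceq2Y_\theta(V)$ on $K$, and $z_K=v$ works.

Otherwise, let $\rho$ be the root mean square of $g^Tv$ on $K$. Then
$$\sum_{i\in K}v^TY_\theta(V)v\ge\frac{\theta|K|\rho^2}{2r^2}.$$
Taylor's formula and the equivalence of norms on affine functions give, on the continuous square,
$$|g^Tv|+\ell\,|\partial(g^Tv)|\le C(\rho+\ell^2|v|), \tag{20}$$
where $\partial$ is the continuous gradient. There are two cases.

- *$K$ lies within distance $\ell$ of a critical point.* Then $r\le C\ell$ and $|\partial(g^Tv)|\ge c|v|$. By (20), $\rho\ge c\ell|v|$. So $z_K=0$ satisfies (18).
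- *$K$ lies farther away.* Then $|g|$ is comparable to $r\ge c\ell$ on the square. Take $z_K=v-g(g^Tv)/|g|^2$, so that $Vz_K=0$. By (20), $|z_K-v|+\ell|\nabla z_K|\le C(\rho/r+\ell|v|)$, which gives (18). $\square$

**Proof of Theorem 5.** Here $V=\mu$ on known pixels and $V=0$ elsewhere. If $\mu\le\theta$, or if $K$ contains no known pixel, take $z_K=v$. Otherwise, thickness shows that $Y_\theta(V)\ge\theta/2$ on at least $c\tau|K|$ pixels of $3K$, and we take $z_K=0$. In both cases, (18) holds with $\beta=C/\tau$ and $\varrho=0$. $\square$

**Proof of Theorem 6.** Take $z_K=v_K$ if $K\subset\mathcal V$, and $z_K=0$ otherwise. Then $z$ vanishes outside $\mathcal V$.

In the second case, the complement of $\mathcal V$ contains a path from $K$ to the outside of $3K$. This path meets at least $\ell/h$ rows of $3K$, or at least that many columns. Suppose it meets that many rows. The function $u$ has a zero on each of them, so the sum of $\theta|x|^2$ over these rows is at most $C\mathcal E_K$. They form a fixed fraction of $3K$, so (17) gives $\theta|K|v_K^2\le C\mathcal E_K$. For columns, use $w$ in the same way.

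In all cases, $\theta\sum_{i\in K}|z_K-x|^2\le C\mathcal E_K$ and $\nabla z_K=0$. Inequality (16) completes the proof. $\square$
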